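# Sharp Step-Size Conditions for Schedule Based Temporal Difference Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-step off-policy prediction relies on eligibility traces, whose variance can be infinite. Deb, Gandhi and Bhatnagar proved that TD($\lambda$)-, GTD($\lambda$)- and TDC($\lambda$)-schedule converge almost surely when the schedule is finitely supported and the step-sizes are square-summable. We treat every schedule and determine which step-sizes work. The answer depends on an explicit index $\kappa\in(1,\infty]$. With slow step-size $t^{-u}$ and fast step-size $t^{-v}$, the value parameter converges if $u+v>2/\kappa$, and the auxiliary parameter converges if $v>1/\kappa$. When rewards are noisy, both thresholds are sharp for every ergodic finite MDP and almost every feature matrix. Hence TDC can diverge under the Robbins–Monro conditions, and it can find the correct solution while its fast iterate is almost surely unbounded. We also find the exact exponent of the almost sure convergence rate for $u/2<v\le u<1$.

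## 1 Introduction

The prediction problem in Reinforcement Learning asks for the value function of a target policy, given a trajectory that may come from another policy. Temporal Difference (TD) algorithms solve it by mixing $n$-step returns. The $\lambda$-schedules of Deb et al. (2021) allow an arbitrary mixture, with TD($\lambda$) corresponding to a constant schedule.

Their analysis requires the schedule to vanish after finitely many steps, which makes the trace a bounded function of a finite Markov chain. It therefore excludes TD($\lambda$) itself. Without truncation, the off-policy trace contains arbitrarily long products of importance ratios and can be unbounded (Yu, 2012).

### 1.1 Motivation and Contributions

For constant $\lambda$, unbounded traces have been handled by Liu et al. (2025) on one timescale and by Mahadevan et al. (2026) on two. Both prove that all iterates are bounded, under an averaging condition on the noise, and then deduce convergence. We ask exactly when convergence holds and how fast it is.

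1. We prove convergence of all three algorithms for every schedule, without projections (Theorems 4.3 and 4.4). The three algorithmic theorems of Deb et al. are special cases.
2. We prove matching divergence results. For constant $\lambda$ and polynomial step-sizes, our conditions are necessary and sufficient (Corollary 4.7). They include a region where TDC converges although its fast iterate is unbounded, so no argument through boundedness of the iterates can reach it.
3. We give almost sure rates and matching lower bounds (Theorems 4.4 and 4.6).
4. Liu et al. (2025) ask whether the law of the iterated logarithm holds for off-policy traces. In general it does not (Corollary 4.8).

## 2 TD($\lambda$)-schedule Without Truncation

Consider an MDP with finite state and action sets $\mathcal S,\mathcal A$, transition probabilities $P(s'|s,a)$ and discount factor $\gamma\in(0,1)$. Actions follow a behaviour policy $\mu$, and the target policy is $\pi$. Rewards are bounded. Given the state-action trajectory they are independent, and the law of $R_{t+1}$ depends only on $(s_t,a_t,s_{t+1})$.

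Let $\rho(s,a)=\pi(a|s)/\mu(a|s)$, $\rho_t=\rho(s_t,a_t)$ and $\rho_{i:j}=\rho_i\cdots\rho_j$, where empty products equal 1. The matrix $\Phi\in\mathbb R^{|\mathcal S|\times d}$ has rows $\phi(s)^T$, and $\phi_t=\phi(s_t)$.

A schedule is any sequence $\lambda_1,\lambda_2,\ldots\in[0,1]$. Put $c_0=1$, $c_k=\gamma^k\lambda_1\cdots\lambda_k$ and

$$z_t=\sum_{k=0}^t c_k\,\rho_{t-k:t}\,\phi_{t-k},$$

$$A_t=z_t(\gamma\phi_{t+1}-\phi_t)^T,\qquad b_t=z_tR_{t+1},\qquad C_t=\phi_t\phi_t^T.$$

**TD($\lambda$)-schedule** is the recursion

$$\theta_{t+1}=\theta_t+\alpha_t(A_t\theta_t+b_t).\tag{1}$$

Let $P_\pi$ and $r_\pi$ be the transition matrix and mean reward of $\pi$. Let $D$ be the diagonal matrix of stationary probabilities under $\mu$. The steady-state coefficients are

$$A=\sum_{k\ge0}c_k\Phi^TDP_\pi^k(\gamma P_\pi-\mathrm{Id})\Phi,\qquad b=\sum_{k\ge0}c_k\Phi^TDP_\pi^kr_\pi,\qquad C=\Phi^TD\Phi.$$

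The aim is to compute $\theta^*=-A^{-1}b$.

## 3 Off-Policy Gradient $\lambda$-schedule Algorithms

Both gradient algorithms of Deb et al. use the auxiliary iterate

$$w_{t+1}=w_t+\beta_t(A_t\theta_t+b_t-C_tw_t).\tag{2}$$

**GTD($\lambda$)-schedule** and **TDC($\lambda$)-schedule** combine it with, respectively,

$$\theta_{t+1}=\theta_t-\alpha_tA_t^Tw_t,\tag{3}$$

$$\theta_{t+1}=\theta_t+\alpha_t\big(A_t\theta_t+b_t-(A_t^T+C_t)w_t\big).\tag{4}$$

We abbreviate the three algorithms to TD, GTD and TDC. The initial parameters are arbitrary and fixed.

### 3.1 The tail index of a schedule

Let $\bar c=\limsup_k c_k^{1/k}\le\gamma$, and define

$$Q_p(s,s')=\sum_a\mu(a|s)\rho(s,a)^pP(s'|s,a),\qquad \kappa=\sup\{p\ge1:\ \bar c^{\,p}\,\mathrm{spr}(Q_p)<1\},$$

where spr is the spectral radius. We set $1/\infty=0$.

Informally, the largest trace up to time $t$ has size about $t^{1/\kappa}$. It moves $w$ by $\beta_tt^{1/\kappa}$. At the next step the trace is still large, so $\theta$ moves by $\alpha_t\beta_tt^{2/\kappa}$. We shall prove that these two quantities decide convergence.

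For an example, take one state with $\phi=1$, two actions, uniform $\mu$, deterministic $\pi$, noisy rewards and a constant schedule with $\gamma\lambda=0.9$. Then $Q_p=2^{p-1}$ and $1/\kappa=\log_21.8\approx0.848$. For TDC with $\alpha_t=1/(t+1)$ and $\beta_t=(t+1)^{-v}$, Corollary 4.7 gives the following almost sure behaviour.

| $v$ | $\theta_t$ | $w_t$ |
|---|---|---|
| $2/3$ | unbounded | unbounded |
| $3/4$ | converges to $\theta^*$ | unbounded |
| $9/10$ | converges to $\theta^*$ | converges to $0$ |

All three rows satisfy the usual two-timescale Robbins–Monro conditions.

## 4 Convergence Analysis

Write $\eta_t=\alpha_t/\beta_t$, with the convention $\beta_t=\alpha_t$ for TD.

**Assumption 1.** The state chain under $\mu$ is irreducible and aperiodic, and $\mu(a|s)>0$ whenever $\pi(a|s)>0$.

**Assumption 2.** $\Phi$ has full column rank and $A$ is nonsingular. For TD, $A$ is Hurwitz.

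**Assumption 3.** The step-sizes are deterministic and positive, and $\sum_t\alpha_t=\infty$. The ratio $\eta_t$ is constant for TD and GTD, and tends to $0$ for TDC. One of the following holds.

- **(S1)** $\sum_t\beta_t^p<\infty$ for some $p\in(1,2]$ with $p<\kappa$.
- **(S2)** $\beta_t$ and $\eta_t$ are nonincreasing, $\sum_t\beta_t^r<\infty$ for some $r\in(1,\infty)$, and $\sum_t(\alpha_t\beta_t)^{p/2}<\infty$ for some $p\in(1,\kappa)$.

Rates are stated for the step-sizes

$$\alpha_t=\alpha_0(t+1)^{-u},\qquad\beta_t=\beta_0(t+1)^{-v},\qquad0<v\le u\le1,\tag{5}$$

where $v=u$ for TD and GTD, and $v<u$ for TDC. These satisfy (S2) exactly when $u+v>2/\kappa$. Define

$$\zeta=\min\Big\{\frac u2,\ v,\ u-\frac1\kappa,\ u+v-\frac2\kappa\Big\}.\tag{6}$$

When $v=u>1/\kappa$, this is $\min\{u/2,\,u-1/\kappa\}$.

**Proposition 4.1.** *Under Assumption 1, $\kappa>1$. The quantity $\bar c^{\,p}\mathrm{spr}(Q_p)$ is less than 1 for $1\le p<\kappa$, equals 1 at $p=\kappa$ if $\kappa<\infty$, and exceeds 1 for $p>\kappa$. If the schedule is finitely supported or $\mu=\pi$, then $\kappa=\infty$. If $\mu=\pi$ and $\Phi$ has full column rank, then $A$ is negative definite.*

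*Proof.* See Appendix A1. ∎

### 4.1 Convergence of TD($\lambda$)-schedule

We first state a result on linear recursions driven by traces. Let $f_t$ be a fixed bounded real function of $(s_t,a_t,s_{t+1},R_{t+1})$, and let $\bar f(s)=\mathbb E_\pi[f_t\mid s_t=s]$. A *trace statistic* is a fixed linear combination of entries of $C_t$ and of vectors of the form $z_tf_t$. Its *mean* is obtained by replacing $C_t$ with $C$ and $z_tf_t$ with $\sum_kc_k\Phi^TDP_\pi^k\bar f$. In particular, $\xi_t=A_t\theta^*+b_t$ has mean zero.

**Theorem 4.2.** *Consider the recursions*

$$x_{t+1}=x_t+\alpha_t(E_tx_t+F_ty_t+e_t),\qquad y_{t+1}=y_t+\beta_t(A_tx_t-C_ty_t+\xi_t).\tag{7}$$

*Suppose that Assumptions 1–3 and the following conditions hold.*

- **(B1)** *$E_t,F_t,e_t$ consist of trace statistics and have means $E,F,0$.*
- **(B2)** *Either $\eta_t\to0$, or $\eta_t$ is constant and the second recursion is absent ($y_t\equiv0$, $F_t\equiv0$).*
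- **(B3)** *$H=E+FC^{-1}A$ is Hurwitz.*

*Then the following hold almost surely.*

*(a) $x_t\to0$. If $\sum_t\beta_t^r<\infty$ for some $r\in(1,\kappa)$, then also $y_t\to0$.*

*(b) For step-sizes (5) with $u<1$ and $u+v>2/\kappa$, we have $x_t=O(t^{-\zeta+\epsilon})$ for every $\epsilon>0$.*

*Proof.* See Appendices A2 and A3. ∎

**Theorem 4.3.** *Under Assumptions 1–3, TD($\lambda$)-schedule satisfies $\theta_t\to\theta^*$ almost surely, for every schedule. For step-sizes (5) with $1/\kappa<u<1$, almost surely $\theta_t-\theta^*=O(t^{-\zeta+\epsilon})$ for every $\epsilon>0$.*

*Proof.* Apply Theorem 4.2 with $x_t=\theta_t-\theta^*$, $E_t=A_t$, $e_t=\xi_t$ and no second recursion. Here $H=A$. ∎

### 4.2 Convergence of GTD($\lambda$)-schedule and TDC($\lambda$)-schedule

The following is the main convergence result.

**Theorem 4.4.** *Under Assumptions 1–3, for every schedule, GTD($\lambda$)-schedule and TDC($\lambda$)-schedule satisfy the following almost surely.*

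*(a) $\theta_t\to\theta^*$.*

*(b) If $\sum_t\beta_t^r<\infty$ for some $r\in(1,\kappa)$, then $w_t\to0$.*

*(c) For step-sizes (5) with $u<1$ and $u+v>2/\kappa$, we have $\theta_t-\theta^*=O(t^{-\zeta+\epsilon})$ for every $\epsilon>0$.*

*Proof.* For GTD, let $\eta_t\equiv\eta$ and take $x_t=(\theta_t-\theta^*,w_t)$ with no second recursion. Then (B1) and (B2) hold, with $e_t=(0,\xi_t/\eta)$ and

$$H=\begin{pmatrix}0&-A^T\\A/\eta&-C/\eta\end{pmatrix}.$$

If $(g_1,g_2)$ is an eigenvector of $H$ with eigenvalue $\sigma$, then

$$\mathrm{Re}\,\sigma\,(|g_1|^2+\eta|g_2|^2)=-g_2^*Cg_2.$$

The matrix $C$ is positive definite. Also $g_2\ne0$, since otherwise $Ag_1=0$ and the eigenvector would vanish. This gives (B3).

For TDC, take $x_t=\theta_t-\theta^*$, $y_t=w_t$, $E_t=A_t$, $F_t=-(A_t^T+C_t)$ and $e_t=\xi_t$. Then (B1) and (B2) hold, and $H=-A^TC^{-1}A$ is negative definite. Theorem 4.2 applies in both cases. ∎

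A finitely supported schedule has $\kappa=\infty$. Taking (S1) with $p=2$ therefore recovers Theorems 4.3, 4.4 and 4.6 of Deb et al.

### 4.3 Sharpness of the conditions

Lower bounds require that the features do not cancel large traces. Call $\Phi$ *regular* if $\phi(s)\ne\gamma\phi(s')$ for all $s,s'$, and

$$\limsup_t\ t^{-2/p}|z_t^Tz_{t-1}|=\infty\quad\text{a.s.}\tag{8}$$

for every $p>\kappa$, and also for $p=\kappa$ when the schedule is constant and $\kappa<\infty$. Note that (8) implies $\limsup_t t^{-1/p}|z_t|=\infty$.

**Proposition 4.5.** *Fix an MDP and policies satisfying Assumption 1, and any schedule. Lebesgue-almost every $\Phi$ is regular. So is every entrywise nonnegative $\Phi$ with $\phi(s)\ne\gamma\phi(s')$ for all $s,s'$. In particular, tabular features are regular.*

*Proof.* See Appendix A4. ∎

**Assumption 4.** $\Phi$ is regular, and each reward law has positive variance.

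**Theorem 4.6.** *Let Assumptions 1, 2 and 4 hold, with step-sizes (5). The following hold almost surely.*

*(a) If $u+v<2/\kappa$, then $\sup_t|\theta_t|=\infty$ for all three algorithms.*

*(b) If $v<1/\kappa$, then $\sup_t|w_t|=\infty$ for GTD and TDC.*

*(c) If $u+v>2/\kappa$ and $u/2<v\le u<1$, then for all three algorithms*

$$\limsup_{t\to\infty}\frac{\log|\theta_t-\theta^*|}{\log t}=-\zeta.$$

*For constant schedules, (a) also holds when $u+v=2/\kappa$, and (b) when $v=1/\kappa$.*

*Proof.* See Appendix A5. ∎

Theorems 4.3, 4.4 and 4.6 together give a complete classification for constant $\lambda$.

**Corollary 4.7.** *Let Assumptions 1, 2 and 4 hold, with a constant schedule and step-sizes (5). Then*

$$\theta_t\to\theta^*\text{ a.s.}\iff u+v>2/\kappa,\qquad\qquad w_t\to0\text{ a.s.}\iff v>1/\kappa.$$

*When either condition fails, the corresponding iterate is almost surely unbounded.*

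**Corollary 4.8.** *Let Assumption 1 hold. If $\kappa>2$, then $\sum_{t<n}(A_t-A)$ and $\sum_{t<n}(b_t-b)$ are almost surely $O(\sqrt{n\log\log n})$. If $\kappa<2$ and $\Phi$ is regular, this bound almost surely fails for the first sum.*

*Proof.* See Appendix A5. ∎

## 5 Related Work and Conclusion

The algorithms studied here are due to Deb et al. (2021), who build on Tsitsiklis and Van Roy (1997) and Maei (2011). Yu (2012, 2017) developed the ergodic theory of off-policy traces and analysed gradient TD methods, mostly with projections. Liu et al. (2025) proved convergence of unprojected GTD($\lambda$). Their averaging condition follows from the law of large numbers for step-sizes of order $1/t$. For exponents in $(1/2,1)$ it would follow from the iterated logarithm bound addressed in Corollary 4.8.

The closest work is Mahadevan et al. (2026), who obtain boundedness and convergence of the pair $(\theta_t,w_t)$ for TDC($\lambda$) with constant $\lambda$. In the setting of Corollary 4.7, that conclusion is true exactly when $v>1/\kappa$, whereas $\theta_t$ converges on the larger region $u+v>2/\kappa$ (see also Remark 1). We borrow their device of controlling the fast iterate by the running maximum of the slow one. Their general theorem, like that of Liu et al., covers nonlinear recursions, which ours does not.

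On one timescale, the trade-off between noise moments and step-sizes is known in other models. Nguyen et al. (2026) prove convergence under $\sum\alpha_t^p<\infty$ for martingale noise with a conditional $p$-th moment bound, and construct a noise showing tightness. Unbounded traces do not satisfy that conditional bound. Lauand and Meyn (2024) remove square-summability under conditions that give moments of all orders.

Pathwise rates for linear recursions appear in Chong et al. (1999) and, with heavy tails, in Kouritzin and Sadeghi (2015). Liu et al. (2026) obtain every exponent below $u-1/2$ for contractive recursions with bounded Markov noise. The exponent $u/2$ is classical for light-tailed martingale noise, also on two timescales (Konda and Tsitsiklis, 2004; Mokkadem and Pelletier, 2006). For constant $\lambda$, the index $\kappa$ is the Markov analogue of the tail exponent of Kesten (1973) and Goldie (1991). We know of no earlier appearance of the threshold $u+v=2/\kappa$.

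We have not determined the rate at $u=1$, whether (6) is exact for $v\le u/2$, or the behaviour on the critical lines for nonconstant schedules.

## References

- A. Benveniste, M. Métivier and P. Priouret (1990). *Adaptive Algorithms and Stochastic Approximations.* Springer.
- E. Chong, I.-J. Wang and S. Kulkarni (1999). Noise conditions for prespecified convergence rates of stochastic approximation algorithms. *IEEE Trans. Inform. Theory* 45.
- R. Deb, M. Gandhi and S. Bhatnagar (2021). Schedule based temporal difference algorithms. arXiv:2111.11768.
- C. Goldie (1991). Implicit renewal theory and tails of solutions of random equations. *Ann. Appl. Probab.* 1.
- H. Kesten (1973). Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131.
- V. Konda and J. Tsitsiklis (2004). Convergence rate of linear two-time-scale stochastic approximation. *Ann. Appl. Probab.* 14.
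- M. Kouritzin and S. Sadeghi (2015). Convergence rates and decoupling in linear stochastic approximation algorithms. arXiv:1501.02414.
- H. Kushner and G. Yin (2003). *Stochastic Approximation and Recursive Algorithms and Applications.* Springer.
- C. Lauand and S. Meyn (2024). Revisiting step-size assumptions in stochastic approximation. Preprint.
- S. D. Liu, S. Chen and S. Zhang (2025). The ODE method for stochastic approximation and reinforcement learning with Markovian noise. *JMLR* 26.
- X. Liu, Z. Xie and S. Zhang (2026). Almost sure convergence rates of stochastic approximation and reinforcement learning via a Poisson-Moreau drift. arXiv:2605.07104.
- H. Maei (2011). *Gradient Temporal-Difference Learning Algorithms.* PhD thesis, University of Alberta.
- V. Mahadevan, C. Chen, S. D. Liu and S. Zhang (2026). Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning. arXiv:2605.31172.
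- A. Mokkadem and M. Pelletier (2006). Convergence rate and averaging of nonlinear two-time-scale stochastic approximation algorithms. *Ann. Appl. Probab.* 16.
- H. H. Nguyen, Q. Nguyen, A. D. Nguyen and S. T. Maguluri (2026). Almost sure convergence of nonlinear stochastic approximation: an interplay of noise and step size. arXiv:2602.10580.
- J. Tsitsiklis and B. Van Roy (1997). An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control* 42.
- H. Yu (2012). Least squares temporal difference methods: an analysis under general conditions. *SIAM J. Control Optim.* 50.
- H. Yu (2017). On convergence of some gradient-based temporal-differences algorithms for off-policy learning. arXiv:1712.09652.

# Appendix

The letters $K,c$ denote positive finite constants that may change from line to line. In almost sure statements they may depend on the sample path, but never on time indices. We write $\Delta x_t=x_{t+1}-x_t$, and $\mathcal F_t$ for the history up to and including $R_t$ and $s_t$.

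An integer interval $I=[m,n)$ has *$\omega$-mass* $\sum_{t\in I}\omega_t$. It is *$\omega$-short* if its mass is at most 1. If $\omega_t\to0$ and $\sum\omega_t=\infty$, all large times can be partitioned into consecutive *$\omega$-blocks* of mass in $[1/2,1]$.

## A1 Proof of Proposition 4.1

If $\bar c=0$, as for finitely supported schedules, then $\kappa=\infty$. Otherwise put $\Lambda(p)=\log(\bar c^{\,p}\mathrm{spr}(Q_p))$. The row sums of $Q_p^k$ are $\mathbb E_s[\rho_{0:k-1}^p]$, so Gelfand's formula and Hölder's inequality show that $\Lambda$ is convex.

Since $Q_1=P_\pi$, we have $1\le\mathrm{spr}(Q_p)\le\rho_{\max}^{p-1}$, where the lower bound is Jensen's inequality. Hence $\Lambda$ is finite, and negative near $p=1$. The claims about its sign follow from convexity.

If $\mu=\pi$, then $Q_p=P_\pi$ and $\kappa=\infty$. For the last claim we follow Deb et al. Write

$$A=\Phi^TD(P^{(\lambda)}-\mathrm{Id})\Phi,\qquad P^{(\lambda)}=\sum_{k\ge0}(\gamma c_k-c_{k+1})P_\pi^{k+1}.\tag{9}$$

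The coefficients are nonnegative and sum to $1-(1-\gamma)\sum_kc_k\le\gamma$. On-policy, $P_\pi$ is nonexpansive in the $D$-weighted norm by Jensen's inequality. Thus $\theta^TA\theta\le-(1-\gamma)\theta^TC\theta$. ∎

## A2 Estimates for Traces

Fix $1<p<p_1<p_2<\kappa$, and choose $q\in(\bar c,1)$ with $q^{p_2}\mathrm{spr}(Q_{p_2})<1$. Define the $\mathcal F_t$-measurable envelope

$$Y_t=\sum_{k=0}^tq^k\rho_{t-k:t-1}\ge1.$$

With deterministic constants, $c_k\le Kq^k$, $|z_t|\le KY_t$ and $Y_{t+1}=1+q\rho_tY_t\le KY_t$. From every initial state,

$$\|q^k\rho_{0:k-1}\|_{L^{p_2}}\le Ke^{-ck}.\tag{10}$$

In particular, $\sup_t\mathbb EY_t^{p_2}<\infty$.

**Lemma A2.1.** *Let $N_t$ be a trace statistic minus its mean. There are deterministic $K$ and $\vartheta\in(0,1)$ such that $|N_t|\le KY_t$ and $|\mathbb E[N_{t+j}\mid\mathcal F_t]|\le K\vartheta^jY_t$ for all $t,j\ge0$. For entries of $C_t-C$, one may replace $Y_t$ by 1.*

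*Proof.* The first bound is immediate. For $C_t-C$, the second is geometric mixing of the state chain, say at rate $\vartheta_0<1$.

Now consider $z_nf_n$ with $n=t+j$. Importance sampling gives $\mathbb E[\rho_{i:n}f_n\mid\mathcal F_i]=(P_\pi^{n-i}\bar f)(s_i)$. The term of lag $k\le j$ therefore has conditional mean

$$c_k\big(\Phi^TDP_\pi^k\bar f+O(\vartheta_0^{j-k})\big)$$

given $\mathcal F_t$. The term of lag $k=j+i$ with $i\ge1$ has conditional mean $c_k\rho_{t-i:t-1}\phi_{t-i}(P_\pi^j\bar f)(s_t)$. These latter terms total at most $Kq^jY_t$. The lags $k>j$ in the series defining the mean total $O(q^j)$. The error is thus at most $K(j+1)\max(q,\vartheta_0)^jY_t$. ∎

**Lemma A2.2.** *Almost surely, for $r\in\{1,2\}$, all intervals $I=[m,n)$ and all nonincreasing $\omega_t\ge0$,*

$$\sum_I\omega_tY_t^r\le K\Big(\sum_I\omega_t+\omega_mn^{r/p}\Big).$$

*Proof.* A nonincreasing weight is a nonnegative combination of indicators of initial segments of $I$, with total coefficient $\omega_m$. So it suffices to prove $\sum_IY_t^r\le K(|I|+n^{r/p})$ for all intervals $I\subset[0,n]$, when $n$ is a large power of 2.

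Put $\ell=\lceil\log^2n\rceil$, and let $Y_t'$ be the part of $Y_t$ with $k\le\ell$. By (10), Markov's inequality and Borel–Cantelli, almost surely for all large such $n$,

$$Y_t\le Y_t'+1\quad\text{and}\quad Y_t\le n^{1/p_1}\qquad(t\le n).$$

Let $V_t=\min(Y_t',n^{1/p_1})^r$ and $B=n^{r/p_1}$, and take $\mathcal F_j$ trivial for $j<0$. By (10), $\mathbb E[(Y_t')^{p_2}\mid\mathcal F_{t-\ell}]\le K$. Hence

$$\mathbb E[V_t\mid\mathcal F_{t-\ell}]\le K(1+n^{(r-p_2)/p_1})\le K(1+B/n)=:\nu.$$

Since $0\le V_t\le B$ and $e^x\le1+2x$ on $[0,1]$, we get $\mathbb E[e^{V_t/B}\mid\mathcal F_{t-\ell}]\le e^{2\nu/B}$. Let $I'$ be the intersection of $I$ with a residue class modulo $\ell$. Iterating this bound along $I'$ gives

$$\mathbb P\Big(\sum_{I'}V_t>2\nu|I'|+4B\log n\Big)\le n^{-4}.$$

There are at most $(n+1)^2\ell$ such sets. Borel–Cantelli and summation over the classes give $\sum_IV_t\le K(|I|+B\log^3n)$ for all $I$. This suffices because $p_1>p$. ∎

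Next we use the standard martingale corrector (Benveniste et al., 1990; Kushner and Yin, 2003). Let $N_t$ be a matrix of centred trace statistics, and let $\omega_t\ge0$ be bounded and deterministic. Set

$$G_t=\sum_{j\ge t}\omega_j\mathbb E[N_j\mid\mathcal F_t],\qquad X_{t+1}=\omega_tN_t+G_{t+1}-G_t,\qquad\tilde\omega_t=\sum_{j\ge0}\vartheta^j\omega_{t+j}.$$

Then $\mathbb E[X_{t+1}\mid\mathcal F_t]=0$. Lemma A2.1, together with $\tilde\omega_{t+1}\le\tilde\omega_t/\vartheta$ and $Y_{t+1}\le KY_t$, gives a deterministic $K$ with

$$|G_t|+|G_{t+1}|+|X_{t+1}|\le K\tilde\omega_tY_t.\tag{11}$$

For any vectors $Z_t$ and $I=[m,n)$, summation by parts gives

$$\sum_I\omega_tN_tZ_t=\sum_IX_{t+1}Z_t+G_mZ_m-G_nZ_n+\sum_IG_{t+1}\Delta Z_t.\tag{12}$$

**Lemma A2.3.** *Let $\omega_t\ge0$ be deterministic and nonincreasing. Let $Z_t$ be $\mathcal F_t$-measurable, with $|Z_t|\le e^{K_0(t+1)^2}$ for a deterministic $K_0$. Almost surely, for all $I=[m,n)$ with $n\ge2$,*

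$$\Big|\sum_I\omega_tN_tZ_t\Big|\le K\sqrt{\log n}\,\Big[\frac1n+\Big(\sum_I\omega_t^2Y_t^2|Z_t|^2\Big)^{1/2}\Big]+K\sum_I\omega_tY_t|\Delta Z_t|.$$

*For $N_t=C_t-C$, one may replace $Y_t$ by 1.*

*Proof.* Here $\tilde\omega_t\le K\omega_t$. By (11) and $|Z_n|\le|Z_{n-1}|+|\Delta Z_{n-1}|$, the last three terms of (12) obey the bound.

Let $S_k$ be one coordinate of $\sum_{t=m}^{k-1}X_{t+1}Z_t$. Its increments are bounded by the $\mathcal F_t$-measurable quantities $V_t=K\omega_tY_t|Z_t|$. Hoeffding's lemma and the maximal inequality for nonnegative supermartingales give

$$\mathbb P\Big(\max_{m\le k\le n}|S_k|\ge x,\ \sum_IV_t^2\le\sigma\Big)\le2e^{-x^2/(2\sigma)}.\tag{13}$$

Take $\sigma=2^in^{-2}$ and $x=4\sqrt{\sigma\log n}$, so that the right side is $2n^{-8}$. Since $\sum_IV_t^2\le e^{Kn^2}$ surely, only $O(n^2)$ values of $i\ge0$ are needed. A union bound over $i$ and $m<n$, followed by Borel–Cantelli, completes the proof. ∎

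The iterates of (7) satisfy the growth hypothesis, because $Y_t\le K^{t+1}$.

## A3 Convergence Analysis

### A3.1 A deterministic lemma

The following is a variant of the usual pathwise noise criteria (cf. Chong et al., 1999).

**Lemma A3.1.** *Let $H$ be Hurwitz, $0<\omega_t\to0$, $\sum\omega_t=\infty$ and $\Delta x_t=\omega_tHx_t+d_t$.*

*(a) Suppose $|\sum_Id_t|\le\epsilon_mM_n$ for all $\omega$-short $I=[m,n)$, where $\epsilon_m\to0$ and $M_n\ge1$ is nondecreasing. Then $x_n=o(M_n)$.*

*(b) Suppose $\omega_t=\omega_0(t+1)^{-u}$ with $u<1$, and $\sum_Id_t=O(m^{-\chi})$ uniformly over $\omega$-short $I$. Then $x_n=O(n^{-\chi})$.*

*Proof.* The Lyapunov equation provides a norm in which $\|\mathrm{Id}+\omega H\|\le1-c\omega$ for small $\omega$. Let $[m_i,m_{i+1})$ be the $\omega$-blocks, and put $S_k=\sum_{t=m_i}^{k-1}d_t$. Then

$$x_{k+1}-S_{k+1}=(\mathrm{Id}+\omega_kH)(x_k-S_k)+\omega_kHS_k.$$

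For large $i$ and $m_i\le k\le m_{i+1}$, it follows that

$$\|x_k\|\le\exp\Big(-c\sum_{t=m_i}^{k-1}\omega_t\Big)\|x_{m_i}\|+K\max_{m_i\le j\le k}\|S_j\|.$$

Each full block contracts by $e^{-c/2}$. In case (a), for $n$ in block $i$ we obtain

$$\|x_n\|\le Ke^{-ci/2}+KM_n\sum_{j\le i}e^{-c(i-j)/2}\epsilon_{m_j}=o(M_n).$$

Case (b) follows from the same iteration, since $m_{i+1}/m_i\to1$. ∎

From now on, $Z_t=(x_t,y_t,1)$. We write (7) as

$$\Delta x_t=\alpha_t(Ex_t+Fy_t+N_t'Z_t),\qquad\Delta y_t=\beta_t(Ax_t-Cy_t+N_t''Z_t),\tag{14}$$

where $N_t',N_t''$ consist of centred trace statistics. On one timescale, all steps concerning $y_t$ are omitted.

### A3.2 Proof of Theorem 4.2(a) under (S1)

Use the exponent $p$ from (S1). Young's convolution inequality gives $\sum\tilde\beta_t^p<\infty$, so $\sum\tilde\beta_t^pY_t^p$ has finite expectation. Since $p\le2$, almost surely $\sum\tilde\beta_t^2Y_t^2<\infty$. Also $\tilde\alpha_t\le K\tilde\beta_t$.

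Put $M_t=\max_{j\le t}|Z_j|$ and $U_t=Z_t/M_t$. Then $|U_t|\le1$ and $|\Delta U_t|\le2|\Delta Z_t|/M_t\le K\beta_tY_t$.

Apply (12) to $U_t$, with $\omega=\alpha$ or $\omega=\beta$. By (11), the martingale has finite predictable quadratic variation, the boundary term tends to zero, and the last series converges absolutely. Hence $\sum\alpha_tN_t'U_t$ and $\sum\beta_tN_t''U_t$ converge almost surely. Abel summation gives, for all $I=[m,n)$,

$$\Big|\sum_I\alpha_tN_t'Z_t\Big|+\Big|\sum_I\beta_tN_t''Z_t\Big|\le\epsilon_mM_n,\qquad\epsilon_m\to0.$$

The tracking error $\tilde y_t=y_t-C^{-1}Ax_t$ satisfies

$$\Delta\tilde y_t=-\beta_tC\tilde y_t+\beta_tN_t''Z_t-C^{-1}A\,\Delta x_t.$$

On a $\beta$-short interval, $|x_n-x_m|\le(\epsilon_m+K\sup_{t\ge m}\eta_t)M_n$. Lemma A3.1(a) therefore gives $\tilde y_n=o(M_n)$.

Applying the lemma again to $\Delta x_t=\alpha_t(Hx_t+F\tilde y_t+N_t'Z_t)$ gives $x_n=o(M_n)$. Thus $|Z_n|\le1+o(M_n)$. Evaluating this at the record times of $|Z_n|$ shows that $M_n$ is bounded, and so $x_n,y_n\to0$. ∎

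### A3.3 Proof of Theorem 4.2(a) under (S2)

Put $h_t=\sqrt{\alpha_t\beta_t}$, and now let $M_t=1+\max_{j\le t}|x_j|$. The sequences $\alpha_t,\beta_t,h_t$ are nonincreasing, and $\alpha_t\le Kh_t\le K^2\beta_t$. Choose $p<\kappa$ larger than the exponent $p$ in (S2). Monotonicity and summability give, for some $\epsilon>0$,

$$\beta_t+h_tt^{1/p}=O(t^{-\epsilon}).\tag{15}$$

We repeatedly use *dyadic splitting*: an error of order $m^{-\epsilon}$, proved for sums over $[m,n)$ with $n\le2m$, extends to all $n$ by cutting at $2m,4m,\ldots$.

**Step 1: contraction of the fast recursion.** Lemma A2.3, (15) and dyadic splitting show that $\sum_J\beta_t(C_t-C)\to0$ uniformly over $\beta$-short $J$ as $\min J\to\infty$. If $J$ has $\beta$-mass $\tau'\in[\tau/2,\tau]$ with $\tau\le1$, expanding the product gives

$$\prod_{t\in J}(\mathrm{Id}-\beta_tC_t)=\mathrm{Id}-\tau'C+O(\tau^2)+o(1).$$

For a small fixed $\tau$ and late $J$, this has norm at most $1-c\tau$. Consequently, for all $j\le t$, the product over $[j,t)$ has norm at most $K\psi(j,t)$, where

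$$\psi(j,t)=\exp\Big(-c\sum_{i=j}^{t-1}\beta_i\Big).$$

Both $\sum_{j<t}\beta_j\psi(j,t)$ and $\sum_{t\ge j}\beta_t\psi(j,t)$ are uniformly bounded. Solving the fast recursion yields, for $t\ge m$,

$$|y_t|\le K\psi(m,t)|y_m|+KM_t\sum_{j=m}^{t-1}\psi(j,t)\beta_jY_j.\tag{16}$$

**Step 2: two bounds that replace boundedness of $y_t$.** Lemma A2.2, (15) and dyadic splitting give $\sum_Jh_tY_t\le K$ on every $\beta$-block. Summing over blocks gives $\sum_{j<t}\psi(j,t)h_jY_j\le K$. Since $\eta_{t-1}^{1/2}\beta_j\le h_j$ for $j<t$, inequality (16) with $m=0$ yields

$$\eta_t^{1/2}|y_t|\le\eta_{t-1}^{1/2}|y_t|\le KM_t.\tag{17}$$

For $I=[m,n)$, define $\Xi_I=\beta_m+\sum_Ih_t^2Y_t^2$. Square (16), and use Cauchy–Schwarz and the monotonicity of $\alpha_t$. For $t\in I$,

$$h_t^2|y_t|^2\le K\beta_t\psi(m,t)\,\alpha_m|y_m|^2+KM_n^2\sum_{j=m}^{t-1}\beta_t\psi(j,t)h_j^2Y_j^2.$$

By (17), $\alpha_m|y_m|^2\le K\beta_mM_m^2$. Summing over $t$ gives

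$$\sum_Ih_t^2|y_t|^2\le KM_n^2\,\Xi_I.\tag{18}$$

**Step 3: eliminating the fast variable.** Solve the second equation of (14) for $Cy_t$ and substitute into the first. With $N_t=N_t'+FC^{-1}N_t''$,

$$\Delta x_t=\alpha_tHx_t+\alpha_tN_tZ_t-FC^{-1}\eta_t\Delta y_t.\tag{19}$$

For the last term, summation by parts gives

$$\sum_I\eta_t\Delta y_t=\eta_ny_n-\eta_my_m+\sum_I(\eta_t-\eta_{t+1})y_{t+1}.\tag{20}$$

Use (17) and $(\eta_t-\eta_{t+1})\eta_t^{-1/2}\le2(\eta_t^{1/2}-\eta_{t+1}^{1/2})$. They show that (20) has norm at most $K\eta_m^{1/2}M_n$, and $\eta_m\to0$.

For the noise term, (17) gives $\alpha_t|Z_t|\le Kh_tM_t$. Hence $|\Delta x_t|\le Kh_tY_tM_t$. Since $C_t$ is bounded, it follows that $|\Delta Z_t|\le K\beta_t(Y_tM_t+|y_t|)$. Cauchy–Schwarz and (18) now give

$$\sum_I\alpha_t^2Y_t^2|Z_t|^2\le KM_n^2\Xi_I,\qquad\sum_I\alpha_tY_t|\Delta Z_t|\le KM_n\Xi_I.\tag{21}$$

If $I$ is $\alpha$-short and $n\le2m$, Lemma A2.2 gives

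$$\Xi_I\le K(\beta_m+h_m^2m^{2/p})=O(m^{-\epsilon}).\tag{22}$$

Lemma A2.3 and dyadic splitting therefore give $|\sum_I\alpha_tN_tZ_t|\le Km^{-\epsilon'}M_n$ on all $\alpha$-short intervals, for some $\epsilon'>0$.

Lemma A3.1(a) applied to (19) yields $x_n=o(M_n)$. Hence $M_n$ is bounded and $x_n\to0$.

**Step 4: convergence of $y_t$.** Suppose $\sum\beta_t^r<\infty$ with $r<\kappa$, and take $p>r$. Then $\beta_tt^{1/p}$ decays polynomially. The argument of Step 2, with $\beta_t$ in place of $h_t$, shows that $y_t$ is bounded. Thus $|\Delta Z_t|\le K\beta_tY_t$.

Lemmas A2.2 and A2.3, with dyadic splitting, give $\sum_J\beta_t(Ax_t+N_t''Z_t)\to0$ uniformly over late $\beta$-short $J$. Lemma A3.1(a), with the matrix $-C$ and $M_n\equiv1$, gives $y_t\to0$. ∎

### A3.4 Proof of Theorem 4.2(b)

Take $2/(u+v)<p<\kappa$, and let $\zeta_p$ be (6) with $p$ in place of $\kappa$. Write $f\lesssim g$ if almost surely $f=O(m^\epsilon g)$ for every $\epsilon>0$, uniformly over the intervals considered. Abbreviate $\alpha=\alpha_m$, $\beta=\beta_m$, $\eta=\eta_m$ and $T=m^{1/p}$. Since $u<1$, short intervals $[m,n)$ have $n/m\to1$.

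We know that $M_t$ is bounded. Applying Lemma A2.2 to each $\beta$-block in (16) gives $|y_m|\lesssim1+\beta T$. For $\alpha$-short $I$, the same lemma gives $(\sum_I\alpha_t^2Y_t^2)^{1/2}\lesssim\alpha^{1/2}+\alpha T$. By Lemma A2.3, (21) and (22),

$$\Big|\sum_I\alpha_tN_tZ_t\Big|\lesssim(1+\beta T)(\alpha^{1/2}+\alpha T)+\beta+\alpha\beta T^2\lesssim m^{-\zeta_p}.\tag{23}$$

The last step uses $2\alpha^{1/2}\beta T\le\beta+\alpha\beta T^2$. On one timescale, Lemma A3.1(b) now gives $|x_m|\lesssim m^{-\zeta_p}$.

On two timescales, suppose $|x_m|\lesssim m^{-\chi}$ for some $\chi\ge0$. This holds for $\chi=0$. We claim that

$$|y_m|\lesssim m^{-\chi}+\beta^{1/2}+\beta T.\tag{24}$$

If $v\le1/p$, this follows from $|y_m|\lesssim1+\beta T$. If $v>1/p$, then $Z_t$ is bounded by Step 4. On $\beta$-short $J$, Lemmas A2.2 and A2.3 give $|\sum_J\beta_tN_t''Z_t|\lesssim\beta^{1/2}+\beta T$, and Lemma A3.1(b) proves (24).

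By (20) and (24),

$$\Big|\sum_I\eta_t\Delta y_t\Big|\lesssim\eta\,m^{-\chi}+\eta^{1/2}\alpha^{1/2}+\alpha T.\tag{25}$$

Insert (23) and (25) into (19). Lemma A3.1(b) improves $\chi$ to $\min\{\zeta_p,\chi+u-v\}$. Since $u>v$, finitely many repetitions reach $\zeta_p$. Finally, let $p\uparrow\kappa$ along a sequence. ∎

## A4 Proof of Proposition 4.5

The condition $\phi(s)\ne\gamma\phi(s')$ holds for almost every $\Phi$, so we may assume $\kappa<\infty$. Let $W_t=\max_{1\le k\le t}c_k\rho_{t-k:t}$. We first prove that

$$\limsup_t\ t^{-1/p}W_t=\infty\quad\text{a.s.}\tag{26}$$

for each $p$ in the definition of regularity.

**The case $p>\kappa$.** By Proposition 4.1, there are $\delta>0$ and infinitely many $k$ such that $\mathbb E_s[(c_k\rho_{0:k})^p]\ge e^{2\delta k}$ for some state $s=s(k)$. The product $\rho_{0:k}$ takes at most $(k+2)^{|\mathcal S||\mathcal A|}$ values. So for large such $k$, there is a value $x_k$ with

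$$x_k^p\,\mathbb P_s(c_k\rho_{0:k}=x_k)\ge e^{\delta k}.$$

In particular, $x_k^p\ge e^{\delta k}$.

Cut $[0,x_k^p]$ into intervals of length $k+1+|\mathcal S|$. Call an interval a success if the chain reaches $s$ within $|\mathcal S|-1$ steps and the next $k+1$ ratios have product $x_k/c_k$. Given the past, each interval succeeds with probability at least $cx_k^{-p}e^{\delta k}$. The probability of no success is at most $\exp(-ce^{\delta k}/k)$, which is summable.

Hence almost surely, for all large such $k$, some $t\in[k,x_k^p]$ has $W_t\ge x_k\ge t^{1/p}$. Applying this with an exponent between $\kappa$ and $p$ gives (26).

**The case $p=\kappa$ with a constant schedule.** We use the classical Cramér–Lundberg martingale. Here $c_k=\bar c^{\,k}$. By Perron–Frobenius, there is a vector $g\ge0$ with $\bar c^{\,\kappa}Q_\kappa g=g$ and $\max g=g(s^*)=1$.

Start the chain at $s^*$, and put $\Pi_k=\bar c^{\,k}\rho_{0:k-1}$. Then $\Pi_k^\kappa g(s_k)$ is a martingale starting at 1. Let $\tau$ be the first $k$ with $\Pi_k\le1/2$. Since $\mathbb E\Pi_k=\bar c^{\,k}$, we have $\mathbb P(\tau>k)\le2\bar c^{\,k}$.

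For $x>1$, stop at $\tau$ or on reaching $\Pi_k\ge x$, whichever comes first. The stopped martingale is bounded, so

$$1\le2^{-\kappa}+(\rho_{\max}x)^\kappa\,\mathbb P\Big(\max_{k\le\tau}\Pi_k\ge x\Big).$$

Restart this experiment at the first visit to $s^*$ from time $\tau$ onward, and repeat. This produces i.i.d. cycles of finite mean length, whose maxima $V_i$ satisfy $\mathbb P(V_i\ge x)\ge cx^{-\kappa}$. The second Borel–Cantelli lemma gives $\limsup_i i^{-1/\kappa}V_i=\infty$.

By the strong law, cycle $i$ ends by time $Ki$. When $V_i>\rho_{\max}$, the cycle contains a time $t$ with $W_t\ge V_i$. This proves (26), from any initial state.

**Nonnegative features.** If $k$ attains $W_t$, then entrywise $z_t\ge W_t\phi_{t-k}$. Since $c_{k-1}\ge c_k$, also $z_{t-1}\ge W_t\phi_{t-k}/\rho_{\max}$. The condition $\phi(s)\ne\gamma\phi(s)$ means that no feature vector vanishes. Thus $z_t^Tz_{t-1}\ge cW_t^2$, and (8) follows.

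**Almost every $\Phi$.** Let $\bar z_t$ be the trace for tabular features. It does not depend on $\Phi$, and $z_t=\Phi^T\bar z_t$. By the previous case, almost every path has a subsequence on which $t^{-2/p}|\bar z_t||\bar z_{t-1}|\to\infty$. Refine it so that the directions of $\bar z_t$ and $\bar z_{t-1}$ converge to unit vectors $n_1,n_2$.

On this path, (8) holds whenever $n_1^T\Phi\Phi^Tn_2\ne0$. That expression is a nonzero polynomial in $\Phi$, so it vanishes only on a null set. Fubini's theorem, applied for countably many $p$, finishes the proof. ∎

## A5 Lower Bounds

Condition on the state-action trajectory. The traces are then deterministic, and the iterates are affine functions of independent bounded rewards whose variances are bounded below. Write $\partial_j$ for the coefficient of $R_j$.

**Lemma A5.1.** *Let $J_n$ be finite intervals with $\min J_n\to\infty$. Let $L_n$ be a vector-valued affine function of $(R_j)_{j\le\max J_n}$. If $\sum_{j\in J_n}|\partial_jL_n|^2$ is unbounded in $n$, then $L_n$ is almost surely unbounded.*

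*Proof.* Pass to one coordinate and a subsequence on which the $J_n$ are disjoint and increasing, and $\sigma_n^2=\sum_{J_n}|\partial_jL_n|^2\to\infty$. Condition on the rewards before $J_n$, and let $l$ be the conditional mean of $L_n$. Independence and boundedness give

$$\mathbb EL_n^2\ge c(l^2+\sigma_n^2),\qquad\mathbb EL_n^4\le K(l^2+\sigma_n^2)^2.$$

By the Paley–Zygmund inequality, $|L_n|\ge c\sigma_n$ with conditional probability bounded below. By Lévy's conditional Borel–Cantelli lemma, this occurs infinitely often. ∎

### A5.1 Proof of Theorem 4.6(a) and (b)

We apply Lemma A5.1 to single increments, with $J_t=\{t,t+1\}$. From (2), $\partial_{t+1}\Delta w_t=\beta_tz_t$. Regularity with $p=1/v$ makes this unbounded, which proves (b).

For TD, $\partial_{t+1}\Delta\theta_t=\alpha_tz_t$, and (a) follows in the same way.

For GTD, $\partial_t\Delta\theta_t=-\alpha_t\beta_{t-1}A_t^Tz_{t-1}$. Moreover,

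$$|A_t^Tz_{t-1}|=|\gamma\phi_{t+1}-\phi_t|\,|z_t^Tz_{t-1}|\ge c|z_t^Tz_{t-1}|.$$

So (8) with $p=2/(u+v)$ proves (a).

For TDC,

$$\partial_{t+1}\Delta\theta_t=\alpha_tz_t,\qquad\partial_t\Delta\theta_t=\alpha_t\big(\alpha_{t-1}A_t-\beta_{t-1}C_t-\beta_{t-1}A_t^T\big)z_{t-1}.$$

Let $\chi\ge0$. If $t^\chi\alpha_t|z_t|$ is bounded, then so are the first two terms of $t^\chi\partial_t\Delta\theta_t$. Lemma A5.1 therefore gives

$$t^{\chi-u}|z_t|\ \text{ or }\ t^{\chi-u-v}|z_t^Tz_{t-1}|\ \text{ unbounded}\quad\Longrightarrow\quad t^\chi\Delta\theta_t\ \text{ unbounded a.s.}\tag{27}$$

Taking $\chi=0$ proves (a). For constant schedules, $p=\kappa$ is allowed throughout, which gives the boundary cases. ∎

### A5.2 Proof of Theorem 4.6(c)

The upper bound is in Theorems 4.3 and 4.4. It remains to show that $\Omega_\chi=\{\theta_t-\theta^*=O(t^{-\chi})\}$ is a null event for all $\chi>\zeta$ close to $\zeta$.

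For TDC with $\zeta\in\{u-1/\kappa,\ u+v-2/\kappa\}$, we have $\kappa<\infty$, and the claim follows from (27) and regularity. Since $v>u/2$, two cases remain: one timescale, and TDC with $u/2$ strictly below the other three terms of (6). In both, $\zeta=\min\{u/2,\,u-1/\kappa\}$.

Put $\hat Z_t=(x_t,y_t)$ and write $N_tZ_t=\hat N_t\hat Z_t+\Gamma\xi_t$. Here $\Gamma\xi$ equals $\xi$ for TD, $(0,\xi/\eta)$ for GTD, and $-A^TC^{-1}\xi$ for TDC. We claim that, uniformly over $\alpha$-short $I=[m,n)$,

$$x_n-x_m=\sum_I\alpha_t(Hx_t+\Gamma\xi_t)+O(m^{-\chi})\tag{28}$$

for all $\chi>\zeta$ sufficiently close to $\zeta$.

Indeed, in the notation of A3.4, Lemma A2.3, (21) and (22) give

$$\Big|\sum_I\alpha_t\hat N_t\hat Z_t\Big|\lesssim(\alpha^{1/2}+\alpha T)\max_I|\hat Z_t|+\beta+\alpha\beta T^2.$$

On one timescale, this is $\lesssim m^{-2\zeta_p}$, and $2\zeta_p>\zeta$ for $p$ near $\kappa$.

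In the TDC case, choose $p$ so near $\kappa$ that $\beta$, $\alpha T$ and $\alpha\beta T^2$ all decay with exponent greater than $\zeta=u/2$. The same then holds for $\alpha^{1/2}\beta T$. By (24), $|\hat Z_m|\lesssim m^{-\zeta}+\beta^{1/2}+\beta T$, so the displayed sum decays with exponent greater than $\zeta$. So does (25), used with exponent $\zeta$. This proves (28).

Let $I_m$ be the longest $\alpha$-short interval starting at $m$. For TD and TDC, $\Gamma$ is invertible. Thus (28) shows that, on $\Omega_\chi$, the sequence

$$L_m=m^\chi\sum_{I_m}\alpha_t\xi_t$$

is bounded.

For GTD, on $\Omega_\chi$ the first block row of (28) gives $\sum_I\alpha_tw_t=O(m^{-\chi})$. The second row then gives $w_t=w_m+\eta^{-1}\sum_{j=m}^{t-1}\alpha_j\xi_j+O(m^{-\chi})$ for $t\in I_m$. So in this case

$$L_m=m^\chi\sum_{t\in I_m}\alpha_t\Big(w_m+\eta^{-1}\sum_{j=m}^{t-1}\alpha_j\xi_j\Big)$$

is bounded on $\Omega_\chi$.

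Let $I_m'$ be the longest initial part of $I_m$ with mass at most $1/2$. For all three algorithms and large $m$,

$$|\partial_{j+1}L_m|\ge cm^\chi\alpha_j|z_j|\qquad(j\in I_m').$$

Lemmas A2.2 and A2.3 give $\sum_{I_m'}\alpha_jA_j\to A/2\ne0$, whence $\sum_{I_m'}\alpha_j|z_j|\ge c$. Also $|I_m'|\le Km^u$. Using Cauchy–Schwarz, and separately the single term $j=m$, we get

$$\sum_{j\in I_m}|\partial_{j+1}L_m|^2\ge c\max\big\{m^{2\chi-u},\ m^{2(\chi-u)}|z_m|^2\big\}.$$

This is unbounded, by regularity and $\chi>\min\{u/2,\,u-1/\kappa\}$. By Lemma A5.1, $L_m$ is almost surely unbounded. Hence $\mathbb P(\Omega_\chi)=0$. ∎

### A5.3 Proof of Corollary 4.8

Suppose $\kappa>2$, and take $2<p<\kappa$. Lemma A2.2 gives $\sum_{t<n}Y_t^2=O(n)$ and $Y_n=O(n^{1/p})$. Use (12) with $\omega_t\equiv1$ and constant $Z_t$. The boundary terms are $O(n^{1/p})$.

For each integer $L\ge1$, apply (13) to the martingale with $m=0$, $n=2^i$, $\sigma=Ln$ and $x=2\sqrt{Ln\log\log n}$. The resulting probabilities are $O(i^{-2})$. Almost every path satisfies the variance constraint for some $L$ and all $n$, so Borel–Cantelli gives the bound.

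If $\kappa<2$, take $\kappa<p<2$. Regularity gives $|A_t|\ge c|z_t|\ge t^{1/p}$ infinitely often. Such increments are incompatible with partial sums of order $\sqrt{n\log\log n}$. ∎

## A6 Remarks on the Proof Techniques

- **Remark 1.** For constant $\lambda$, the customary form of TDC($\lambda$) (Maei, 2011; Yu, 2017) has $F_t=-\gamma(1-\lambda)\phi_{t+1}z_t^T$. This consists of trace statistics, and by (9) its mean is again $-(A^T+C)$. Theorem 4.4 therefore applies to it unchanged. For $\lambda<1$, so do Theorem 4.6 and Corollary 4.7, because $|F_tz_{t-1}|\ge c|z_t^Tz_{t-1}|$ still gives (27).

- **Remark 2.** The region $v\le1/\kappa<(u+v)/2$ is accessible because the matrix $C_t$ multiplying the fast iterate in its own update is bounded. The trace enters that recursion only as an input. This allows the weighted bounds (17) and (18) to take the place of boundedness of $w_t$.

- **Remark 3.** Deb et al. take rewards to be deterministic functions of the transition. The example of Section 3.1 can be put in that form by making the state an independent coin toss that determines the reward and is ignored by the features. The law of the iterates is unchanged, so the same three behaviours occur in their model once the schedule is not truncated.
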